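# THE APPROXIMATION RATIO OF COMPLETE LINKAGE FOR THE TOTAL DIAMETER OF A HIERARCHY

Claude

*Autonomous unpublished manuscript*

**Summary.**

We determine, up to constant factors, how well complete linkage minimizes the sum of the diameters of all clusters of a binary hierarchy. Its worst-case ratio is $\Theta(\log\log n)$ on $n$ points of a metric space and $\Theta(\log N)$ in the $N$-dimensional maximum norm. In Euclidean spaces the ratio is bounded by a constant independent of the dimension. We also show that agglomeration by the midrange of distances has a constant ratio in every metric space, both for this problem and for Křivánek's NP-hard midrange problem.

## I. Introduction and background

Complete linkage is among the oldest and most widely used clustering procedures. Its output is a whole hierarchy, but its known guarantees treat one level at a time and are weak unless the dimension or the number of clusters is very small. In this paper we evaluate the hierarchy as a whole, by a criterion of Křivánek [11].

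Let $X$ be a set of $n\ge2$ points with a metric $\sigma$, and let $d(A)$ denote the diameter of $A\subseteq X$. A *binary hierarchy* $H$ is the family of $2n-1$ *clusters* obtained by splitting $X$ into two nonempty *sons* and continuing until only singletons remain. It is *feasible* for a weight function $W$ if no cluster weighs more than its father. The problem **HIC** of [11] reads as follows.

INSTANCE : A finite metric space $(X,\sigma)$;

OUTPUT : A feasible binary hierarchy $H$ with the least value of $\sum_{A\in H}W(A)$.

We consider two forms of $W$. In the *max form*, $W(A)=d(A)$ and every hierarchy is feasible. We write
$$\mathrm{cost}(H)=\sum_{A\in H}d(A),\qquad \mathrm{opt}=\min_H\mathrm{cost}(H).$$
This is essentially the minimum ultrametric tree problem of phylogenetics [13], whose objective is $(\mathrm{cost}(H)+d(X))/2$. In the *midrange form*, $W(A)$ is the smallest plus the largest distance between the two sons of $A$, and singletons weigh $0$. This form is NP-hard [11].

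*Complete linkage* starts from singletons and repeatedly merges two clusters whose largest mutual distance is least. Křivánek pointed out that it is an approximation procedure for the max form, but gave no bound on its ratio.

Later work concerns single levels. Let $\Delta_k$ be the least possible maximum diameter in a partition of $X$ into $k$ classes. The $k$-clustering of complete linkage can exceed $\Delta_k$ by a factor $\Omega(k)$ [2], and it is always within a factor $O(k^{1.30})$ [5]. In Euclidean space of fixed dimension the factor is bounded, but the known bound is doubly exponential in the dimension [1,10]. Summed over $k$, these upper bounds give a ratio for **HIC** that is polynomial in $n$, or doubly exponential in the dimension. The only explicit lower bound we know for the sum is the ratio $5/4$ of Nerem, Singh, Ward and Wang [12].

Other methods do achieve a constant for the max form: a hierarchy built from the farthest-first traversal has ratio $8$ [6]. That construction does not address feasibility for the midrange form, for which we know of no earlier guarantee.

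Our results are the following.

(i) The worst-case ratio of complete linkage for the max form is $\Theta(\log\log n)$ over metric spaces with at most $n$ points. It is $O(\log N)$ for every norm on $\mathbb R^N$, $N\ge 2$, and this is tight for the maximum norm (Theorems 1 and 3).

(ii) In Euclidean spaces of all dimensions the ratio is bounded by one absolute constant (Theorem 4).

(iii) In every metric space, merging the pair with the least midrange gives a feasible hierarchy within a factor $240$ of the optimum of the midrange form. The same hierarchy is within a factor $120$ for the max form (Theorem 6).

All upper bounds allow arbitrary tie-breaking. They are proved against the benchmark
$$\Lambda=\Delta_1+\dots+\Delta_{n-1},$$
in which the optimal partitions need not be nested. We have $d(X)\le\Lambda\le\mathrm{opt}$. Indeed, order the clusters of a hierarchy by decreasing diameter, fathers first in case of ties. Deleting the first $k-1$ leaves $k$ maximal clusters, so the $k$-th diameter is at least $\Delta_k$.

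Logarithms are binary unless a base is shown.

## II. A lower bound for complete linkage

We force complete linkage to halve the number of clusters and roughly double their diameters in each of many rounds. Each round then costs $\Omega(n)$, while a different hierarchy costs $O(n)$ altogether.

THEOREM 1. *For every $j\ge1$ there is a set of $2^{j+2^j}$ points in the maximum norm of dimension less than $6\cdot2^j$ on which every run of complete linkage has cost at least $\frac j{10}\,\mathrm{opt}$.*

Proof. Put $m_j=2^{2^j}$ and $a_j=2^j+1$. We construct sets $X_j$ of $n_j=2^jm_j$ integer vectors, with partitions $P_0,\dots,P_j$, where $P_0$ consists of singletons. They will have these properties.

(a) For $i<j$, each class of $P_{i+1}$ is a union of two classes of $P_i$ and has diameter $a_i$. Every other union of two distinct classes of $P_i$ has larger diameter.

(b) $P_j$ has $m_j$ classes, and the union of any two of them has diameter $a_j+1=d(X_j)$.

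Start with $X_0=\{0,3\}$. Given $X_j$, write $m=m_j$ and $a=a_j$. Index the classes $C_p$ of $P_j$ and the vectors $u_p\in\{-1,1\}^{2^j}$ by $p\in\mathbb Z_m$. Let $c_{pq}$ be the $0$–$1$ vector marking the positive entries of $(u_p,-u_p,u_q,-u_q)$. The vectors $c_{pq}$ are distinct and have equally many ones. Let $X_{j+1}$ be the union of the sets
$$L_{pq}=C_{p+q}\times\{(au_p,\ 0,\ a\mathbf 1+c_{pq})\},\qquad R_{pq}=C_{p+q}\times\{(0,\ au_q,\ c_{pq})\}.$$
This adds $6\cdot2^j$ coordinates.

For fixed $p$, the set $\bigcup_qL_{pq}$ is an isometric copy of $X_j$, since its new coordinates vary by at most $1$. The same holds for $\bigcup_pR_{pq}$ with $q$ fixed. These $2m$ copies are at distance at least $a$ from each other. Hence they inherit $P_0,\dots,P_j$, with (a) valid for $i<j$.

Let the classes of $P_{j+1}$ be the $m^2$ sets $L_{pq}\cup R_{pq}$. Each has diameter $a$. Now let $(p,q)\ne(p',q')$.

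- The last block gives $d(L_{pq}\cup R_{p'q'})\ge a+1$.
- If $p\ne p'$, then $d(L_{pq}\cup L_{p'q'})=2a$. If $p=p'$, this diameter is $a+1$ by (b).
- The sets $R$ behave symmetrically.

This proves (a) for $i=j$. It also proves (b), because no coordinate varies by more than $2a=a_{j+1}+1$.

By (a), every run on $X_j$ passes through $P_1,\dots,P_j$. Its cost is therefore at least $\sum_{i<j}a_in_j/2^{i+1}\ge jn_j/2$.

On the other hand, we may cluster each of the $2m_j$ copies in $X_{j+1}$ optimally and then join the copies arbitrarily. This gives
$$\frac{\mathrm{opt}(X_{j+1})}{n_{j+1}}\le\frac{\mathrm{opt}(X_j)+2a_j}{n_j}\le\frac{\mathrm{opt}(X_j)}{n_j}+\frac4{m_j}.$$
Thus $\mathrm{opt}(X_j)/n_j\le\frac32+\sum_{i\ge0}4/m_i<5$. □

## III. Complete linkage in general metric spaces

In the example, the clusters are the edges of a complete bipartite graph, and their number is squared from one step of the construction to the next. We show that a similar growth is unavoidable whenever diameters keep doubling. Two ideas come from Ackermann et al. [1]: clusters that stay unmerged for long must be far apart, and a cluster can be identified by the small balls it meets. Our argument applies them to all scales at once and uses no volume bound until the last step.

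In this section $H$ is an output of complete linkage and $H^\circ=H\setminus\{X\}$. For $A\in H^\circ$, let $t(A)$ be the diameter of the father of $A$. The *mass* of a subfamily of $H^\circ$ is the sum of its values $t(A)$. Thus $H^\circ$ has mass $2\,\mathrm{cost}(H)$. We use only one property of the algorithm.

LEMMA 1. *If $A,B\in H^\circ$ are disjoint, then $d(A\cup B)\ge\min\{t(A),t(B)\}$.*

Proof. Enlarging a cluster cannot decrease its largest distance to another cluster. So the levels of successive merges do not decrease, and each level equals the diameter of the cluster created. Suppose $A$ is merged no later than $B$. If $B$ is present at that step, the greedy rule gives $d(A\cup B)\ge t(A)$. Otherwise $B$ is created later, and $d(B)\ge t(A)$. □

A *stock* is a function $f:X\to[0,\infty)$, and $\|f\|=\sum_zf(z)$. Under $f$, a point $z$ *$\rho$-serves* a cluster $A\in H^\circ$ if
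$$f(z)\ge t(A)\quad\text{and}\quad\sigma(z,A)\le\rho\,t(A).$$
Here $\sigma(z,A)$ is the distance from $z$ to the nearest point of $A$. Let $U(f,\rho)$ be the mass of the clusters that no point $\rho$-serves. It does not increase when $f$ or $\rho$ increases.

LEMMA 2. *For $0<\rho\le1$ there is a stock $f$ with $\|f\|\le2\Lambda/\rho$ and $U(f,\rho)=0$.*

Proof. Take a farthest-first ordering $x_1,\dots,x_n$ [9]. That is, for $i\geq 2$ the point $x_i$ maximizes the distance $r_i$ to $\{x_1,\dots,x_{i-1}\}$. Put $r_1=d(X)$. The $r_i$ do not increase, and $x_1,\dots,x_{k+1}$ are pairwise at least $r_{k+1}$ apart. Hence $r_{k+1}\le\Delta_k$ and $\sum r_i\le2\Lambda$. For $0<s\le d(X)$, every point is within $s$ of some $x_i$ with $r_i\ge s$. Put $f(x_i)=r_i/\rho$ and apply this with $s=\rho\,t(A)$. □

For $0<\varepsilon\le1$ and an integer power $s$ of $1+\varepsilon$, the *$\varepsilon$-band $s$* consists of the clusters with $s\le t(A)<(1+\varepsilon)s$. Put $Z_s(f)=\{z: f(z)\ge s\}$. Summing a geometric series for each $z$, we obtain
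$$\sum_s s\,|Z_s(f)|\le 2\|f\|/\varepsilon.\tag{1}$$

We measure the deviation from exact doubling by
$$e(A)=t(A)-2d(A),\qquad G=\sum_{A\in H^\circ}|e(A)|.$$
Since $\sum e(A)=2d(X)\ge0$, we have
$$G\le2\sum_{e(A)>0}e(A).\tag{2}$$

LEMMA 3. *Let $0<\varepsilon\le1$ and let $f$ be a stock. The clusters with $e(A)>3\varepsilon t(A)$ have mass at most $U(f,\varepsilon)+4\|f\|/\varepsilon$.*

Proof. Suppose that two such clusters $A,B$ of the $\varepsilon$-band $s$ are $\varepsilon$-served by the same point. They are disjoint, because $A\subsetneq B$ would give $t(A)\le d(B)<t(B)/2$. Moreover,
$$d(A\cup B)\le d(A)+\varepsilon t(A)+\varepsilon t(B)+d(B)<\tfrac{1-\varepsilon}2\,\bigl(t(A)+t(B)\bigr)<s,$$
contrary to Lemma 1. So the band contains at most $|Z_s(f)|$ served clusters of this kind, each with $t(A)<2s$. Now apply (1). □

For $0<\eta\le1/10$, call $A$ *$\eta$-regular* if $|e(A)|\le\eta\,t(A)$. Singletons are never regular. Call $A$ *$\eta$-good* if it and both its sons are $\eta$-regular. The irregular clusters have mass at most $G/\eta$. A regular cluster $A$ with a son $A'$ has $t(A)\le3d(A)=3t(A')$. Therefore
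$$\text{the clusters that are not $\eta$-good have mass at most }4G/\eta.\tag{3}$$
If $\varepsilon\le1/10$, distinct regular clusters of one $\varepsilon$-band are disjoint, since $A\subsetneq B$ would give $t(A)\le0.55\,t(B)$.

For the rest of this section we fix $\eta=1/10$ and $\delta=1/20$, and "band" means $\delta$-band. A regular cluster then satisfies $0.45\,t(A)\le d(A)\le0.55\,t(A)$. Name the sons of each non-singleton cluster $A_0,A_1$. A *signature* of $A$ is a pair of points $(z_0,z_1)$ with $\sigma(z_i,A_i)\le\delta\,d(A)$ for $i=0,1$.

LEMMA 4. *Two distinct good clusters of one band have no common signature.*

Proof. Suppose that $A,B$ in the band $s$ share $(z_0,z_1)$, and put $u=\max\{d(A),d(B)\}$. Let $x\in A$ and $y\in B_i$. Pass from $x$ to the point of $A_i$ nearest to $z_i$, then to $z_i$, then to the nearest point of $B_i$, and then to $y$. This gives $\sigma(x,y)\le u+2\delta u+0.55u$. Hence
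$$d(A\cup B)\le1.65\,u\le1.65\cdot0.55\cdot1.05\,s<s,$$
contrary to Lemma 1. □

We need two operations on stocks. The first passes service from sons to fathers and improves its precision.

LEMMA 5. *Let $f$ be a stock and $\rho>0$. For $i=1,2$, let $M_i$ be the sum of $d(A)$ over the clusters $A\in H^\circ$ with exactly $i$ sons that are not $\rho$-served. Then $M_1+2M_2\le U(f,\rho)$ and*
$$U(3f,\tfrac35\rho)\le U(f,\rho)-M_1+11G.$$

Proof. The first inequality holds because each son $A'$ of $A$ has $t(A')=d(A)$.

If $A$ is regular and $z$ $\rho$-serves one of its sons, then $3f(z)\ge3d(A)\ge t(A)$ and $\sigma(z,A)\le\rho\,d(A)\le\frac35\rho\,t(A)$. So a cluster counted in $U(3f,\frac35\rho)$ is irregular or has two unserved sons. The first kind has mass at most $10G$. The second has mass at most $2M_2+G$, since $t(A)\le2d(A)+|e(A)|$. □

The second operation makes the stock much smaller. By Lemma 4, a point used in many signatures has many other serving points near it, and one representative can replace them all.

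LEMMA 6. *For every stock $f$ and every $Q\ge1$ there is a stock $f^*$ with $\|f^*\|\le3^{14}\|f\|/Q$ and*
$$U(f^*,\delta)\le2U(f,\delta)-U(3f,\delta)+151G+240\,Q\|f\|.$$

Proof. Use $M_1,M_2$ of Lemma 5 with $\rho=\delta$. The clusters with an unserved son have mass at most
$$2M_1+2M_2+G\le U(f,\delta)+M_1+G\le2U(f,\delta)-U(3f,\delta)+12G.$$
Set them aside, together with the clusters that are not good. By (3), the latter have mass at most $40G$.

Let $A$ be a remaining cluster of the band $s$, and write $Z_s=Z_s(3f)$. Points $z_0,z_1$ serving its sons form a signature of $A$. Both lie in $Z_s$, and $\sigma(z_0,z_1)\le1.1\,d(A)<s$. By (1), $\sum_ss|Z_s|\le120\|f\|$.

Call $z\in Z_s$ *heavy* if more than $Q$ points of $Z_s$ lie within distance $s$ of it. By Lemma 4, at most $Q|Z_s|$ remaining clusters of the band have a point $z_0$ that is not heavy. Over all bands, these clusters have mass at most $240\,Q\|f\|$. Set them aside too.

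Choose a maximal set $Y_s$ of heavy points with mutual distances greater than $2s$. The balls of radius $s$ around them are disjoint, so $|Y_s|\le|Z_s|/Q$. Define
$$f'(y)=\sum_{s:\ y\in Y_s}2s.$$
Then $\|f'\|\le240\|f\|/Q$. If the point $z_0$ of $A$ is heavy, some $y\in Y_s$ is within $2s$ of it, and this $y$ $3$-serves $A$ under $f'$. Consequently
$$U(f',3)\le2U(f,\delta)-U(3f,\delta)+52G+240\,Q\|f\|.$$
Finally apply Lemma 5 nine times and put $f^*=3^9f'$. The claim follows from $3\cdot(3/5)^9<\delta$ and $240<3^5$. □

The negative term in Lemma 6 matters: it keeps the unserved mass from doubling when the lemma is iterated. For integers $m\ge-1$ put
$$w(m)=\min\{U(f,\delta):\ \|f\|\le40\cdot3^{-m}\Lambda\},\qquad\Gamma=151G+9600\cdot3^{16}\Lambda.$$
The minimum exists because $U$ takes finitely many values.

LEMMA 7. *We have $w(m)\le m\Gamma$ for $m\ge0$, and $w(m)=O(\Gamma\log m)$ for $m\ge2$.*

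Proof. The function $w$ is nondecreasing, and $w(-1)=w(0)=0$ by Lemma 2. Let $f$ attain $w(m)$, where $m\ge0$. Then $U(3f,\delta)\ge w(m-1)$, so Lemma 6 with $Q=3^{m+16}$ gives
$$w(2m+2)\le w(m)+\bigl(w(m)-w(m-1)\bigr)+\Gamma.\tag{4}$$
In particular $w(2m+1)\le w(2m+2)\le2w(m)+\Gamma$, and the first claim follows by induction.

Now let $x\ge4$ be an integer and $k=\lfloor x/4\rfloor$. The $k$ increments $w(m)-w(m-1)$ with $2k<m\le3k$ sum to at most $3k\Gamma$. So one of them is at most $3\Gamma$. For this $m$ we have $2m+2\ge x$, and (4) gives
$$w(x)\le w(3k)+4\Gamma.$$
Since $3k\le3x/4$, iteration proves the second claim. □

We can now bound $G$. In every metric space, the total deviation of complete linkage from exact doubling is within a constant factor of the optimum.

THEOREM 2. *For complete linkage in any finite metric space, $G=O(\Lambda)$ with an absolute constant.*

Proof. Put $\varepsilon_j=(3/5)^j$, and let $T_j$ be the mass of the clusters with $e(A)>3\varepsilon_jt(A)$. If $e(A)>0$, then $e(A)/t(A)$ lies in $(3\varepsilon_j,5\varepsilon_j]$ for some $j\ge1$. Hence (2) gives
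$$G\le10\sum_{j\ge1}\varepsilon_jT_j.$$

We estimate $T_j$ in two ways. Lemmas 2 and 3 give $T_j\le8\Lambda/\varepsilon_j^2$. For the second estimate, take a stock attaining $w(2j)$ and apply Lemma 5 to it $j$ times. The result is a stock $f$ with
$$\|f\|\le40\cdot3^{-j}\Lambda,\qquad U(f,\varepsilon_j)\le2j\Gamma+11jG\le3j\Gamma.$$
Lemma 3 then gives $T_j\le3j\Gamma+160\Lambda\le4j\Gamma$.

Choose an absolute constant $J$ with $40\sum_{j>J}j\varepsilon_j\le1/302$. Use the first estimate for $j\le J$ and the second for $j>J$. We get
$$G\le O(\Lambda)+\Gamma/302=O(\Lambda)+G/2.\qquad\square$$

The *doubling constant* of $X$ is the least integer $\kappa\ge2$ such that every ball of $X$ can be covered by $\kappa$ balls of half its radius. Clearly $\kappa\le n$. For a subset of an $N$-dimensional normed space, comparison of volumes gives $\kappa\le5^N$. The main result of this section follows.

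THEOREM 3. *In a metric space with doubling constant $\kappa$, complete linkage satisfies*
$$\mathrm{cost}(H)=O(1+\log\log\kappa)\,\Lambda.$$
*Hence its worst-case ratio for the max form of* **HIC** *is $\Theta(\log\log n)$ over metric spaces with at most $n$ points. For $N\ge2$ it is $O(\log N)$ in every $N$-dimensional normed space, and $\Theta(\log N)$ in the maximum norm.*

Proof. Let $f$ attain $w(m)$, where $m=\lceil12\log_3\kappa\rceil$. Consider the good clusters of the band $s$ that are $\delta$-served by a fixed point $z$. They lie in the ball of radius $s$ around $z$, which can be covered by $\kappa^6$ balls of radius $s/64$. Each such cluster $A$ has $s/64\le\delta\,d(A)$, so it has a signature made of two centers of these balls. By Lemma 4 there are at most $\kappa^{12}$ such clusters. Using (1) and (3), we obtain
$$2\,\mathrm{cost}(H)\le w(m)+40G+80\kappa^{12}\|f\|.$$
The last term is $O(\Lambda)$ by the choice of $m$. Theorem 2 and Lemma 7 bound the other two by $O(\Lambda\log m)$. The lower bounds follow from Theorem 1. □

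## IV. Complete linkage in Euclidean spaces

In Section II, many clusters meet near one place, and any two of them reach out in opposite directions. A round unit ball does not allow this. For $0<\tau\le1/20$, call a norm *$\tau$-round* if
$$|a|\le1,\quad|b|\le1,\quad|a-b|\ge2-\tau\qquad\text{imply}\qquad|a+b|\le1/10.$$
By the parallelogram law, every Euclidean norm is $\frac1{400}$-round. Every uniformly convex norm is $\tau$-round for some $\tau$. This includes $\ell_p$ for $1<p<\infty$, with $\tau$ depending only on $p$ [4].

THEOREM 4. *If $X$ lies in a space with a $\tau$-round norm, then complete linkage satisfies $\mathrm{cost}(H)=O(\tau^{-2})\Lambda$. In particular, its ratio for the max form in Euclidean spaces is bounded by a constant independent of $n$ and of the dimension.*

Proof. Put $\eta=\tau/8$ and take the stock $f$ of Lemma 2 with $\rho=\eta$. We claim that a point $z$ $\eta$-serves at most two $\eta$-good clusters of an $\eta$-band $s$.

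Move $z$ to the origin and put $R=(1+3\eta)(1+\eta)s/2$. Then
$$s\ge2R(1-4\eta)=(2-\tau)R.$$
Let $A$ be a cluster in question. It lies within $\eta\,t(A)+d(A)\le R$ of the origin. Also $d(A)\le R$, and its sons have diameter at most $0.51R$. Name the sons so that $A_0$ contains a point of $A$ nearest to the origin. Then all of $A_0$ lies within $2\eta R+0.51R<0.6R$ of the origin.

Let $B$ be another such cluster, with sons named likewise. By Lemma 1 there are $a\in A$ and $b\in B$ with $|a-b|\ge s$. Both have norm at least $s-R\ge0.95R$, so $a\in A_1$ and $b\in B_1$. Roundness gives $|a+b|\le R/10$.

If there were a third cluster $C$, we would get points $a,a'\in A_1$, $b,b'\in B_1$ and $c,c'\in C_1$ such that each of $a+b$, $b'+c$, $c'+a'$ has norm at most $R/10$. But
$$2a=(a+b)-(b'+c)+(c'+a')+(a-a')-(b-b')+(c-c').$$
Taking norms gives $1.9R\le0.3R+3\cdot0.51R$, which is false. This proves the claim.

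Every cluster of $H^\circ$ is $\eta$-served, so (1) and (3) give
$$2\,\mathrm{cost}(H)\le4G/\eta+\sum_s4s\,|Z_s(f)|\le4G/\eta+16\Lambda/\eta^2.$$
Theorem 2 completes the proof. □

The generalized single linkages of [11, Sections III and IV] obtain their clusters as subtrees of a minimum spanning tree. No procedure of that kind can match Theorem 4, however it reweights the edges.

THEOREM 5. *There are arbitrarily large sets of $n$ points in the Euclidean plane on which every binary hierarchy whose clusters induce subtrees of one minimum spanning tree has cost $\Omega(\log n)\,\mathrm{opt}$.*

Proof. Take the $n=k^2$ points $(i,2j)$, $1\le i,j\le k$, where $k$ is a power of two. Halving alternately in the two directions shows that $\mathrm{opt}=O(k^2)$.

Every minimum spanning tree contains each row as a path. The nonempty intersections of the clusters with a row form a binary hierarchy of that row. For a row we have $\Delta_i\ge k/i-1$, so this hierarchy costs $\Omega(k\log k)$. Each of its non-singleton members comes from a cluster whose two sons both meet the row. The unique tree edge joining these sons lies in the row, so different rows charge different clusters. The total is $\Omega(k^2\log k)$. □

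## V. Between complete and single linkages

We return to arbitrary metrics and add a share of the single linkage distance to the merging rule. For disjoint sets $A,B$, let $\mathrm{lo}(A,B)$ and $\mathrm{hi}(A,B)$ be their smallest and largest mutual distances. The *$\alpha$-linkage* repeatedly merges a pair of clusters minimizing
$$\mu(A,B)=\mathrm{hi}(A,B)+\alpha\,\mathrm{lo}(A,B).$$
Such combinations were studied in [3] in connection with learning the parameter from data. The value $\alpha=0$ gives complete linkage, and $\alpha=1$ merges by midrange. Unlike the midrange linkage of [11], this procedure is not restricted to a spanning tree.

Both $\mathrm{lo}$ and $\mathrm{hi}$ can be updated in $O(n)$ time per merge. The quadratic-space structure of [7] maintains a closest pair in $O(n)$ time per update, so the total time is $O(n^2)$.

Let $W(A)$ be the value of $\mu$ on the sons of $A$, and let $W=0$ on singletons.

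THEOREM 6. *Let $0<\alpha\le1$. In every metric space, the output $H$ of the $\alpha$-linkage is feasible for $W$, and*
$$\mathrm{cost}(H)\le\sum_{A\in H}W(A)\le120\,\Lambda/\alpha^2.$$
*For $\alpha=1$ it approximates the max form of* **HIC** *within a factor $120$ and the midrange form within a factor $240$.*

Proof. If $\mathrm{lo}(A\cup B,C)$ is attained in $A$, then $\mu(A\cup B,C)\ge\mu(A,C)$. So the merge levels do not decrease and $H$ is feasible. By induction, $d(A)\le W(A)$.

In this proof $t(A)$ denotes the weight $W$ of the father of $A$, and $S=\sum_{A\in H}W(A)$. Let $W^+(A)\ge W^-(A)$ be the weights of the sons of $A$, both taken as $0$ for singletons. Put
$$\beta=\frac\alpha{1+\alpha}\le\frac12,\qquad\theta=1+\frac\beta4,\qquad b(A)=(1-\beta)W(A)+\beta W^+(A).$$
Then $W^+(A)\le b(A)\le W(A)\le2b(A)$.

First we find a center $c_A\in A$ within distance $b(A)$ of every point of $A$. This is trivial for a singleton. Otherwise let $c_A$ be an endpoint of a closest pair between the sons, and write $\mathrm{lo},\mathrm{hi}$ for the two distances between the sons. If $\mathrm{hi}<W^+(A)$, then $d(A)\le W^+(A)\le b(A)$. If $\mathrm{hi}\ge W^+(A)$, the distance from $c_A$ to any point of $A$ is at most
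$$\min\{\mathrm{hi},\ \mathrm{lo}+W^+(A)\}\le(1-\beta)\,\mathrm{hi}+\beta\,\bigl(\mathrm{lo}+W^+(A)\bigr)=b(A).$$

Next, for $A\ne X$ put $\xi(A)=\max\{0,\ t(A)-2\theta b(A)\}$, and let $\Xi=\sum\xi(A)$. Fix $s>0$ and consider the clusters with $2\theta b(A)\le s\le t(A)$. They satisfy $W(A)<s\le t(A)$, so all of them are present just before the first merge of level at least $s$. Any two of them therefore satisfy
$$s\le\mu(A,B)\le s/\theta+(1+\alpha)\,\sigma(c_A,c_B),$$
which gives $\sigma(c_A,c_B)\ge\beta s/9$. Hence their number is at most $1+|\{k:\Delta_k\ge\beta s/9\}|$. There are none for $s>2d(X)$. Integrating over $s$, we get
$$\Xi\le2d(X)+9\Lambda/\beta\le10\Lambda/\beta.\tag{5}$$

It remains to compare $S$ with $\Xi$. Put $S^\pm=\sum_{A\in H}W^\pm(A)$, so that $S^++S^-\le S$. If $A'$ is the lighter son of $A$, then
$$W(A)=t(A')\le\xi(A')+2\theta W^-(A).$$
Summing gives $S\le\Xi+2\theta S^-$, and hence $2\theta S^+\le(2\theta-1)S+\Xi$. Therefore
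$$2S=\sum_{A\ne X}t(A)\le\Xi+2\theta(1-\beta)S+2\theta\beta S^+\le(1+\beta)\,\Xi+(2-\beta/2)\,S.$$
By (5) and $\beta\ge\alpha/2$, we conclude that $S\le3\Xi/\beta\le30\Lambda/\beta^2\le120\Lambda/\alpha^2$.

Finally, in any binary hierarchy the diameter of a cluster is at most twice the largest distance between its sons. So the optimum of the midrange form is at least $\Lambda/2$. □

## VI. Concluding remarks

Complete linkage is the greedy rule for the total diameter, yet by Theorem 1 its ratio for this objective is unbounded. By Theorem 6, adding any fixed share $\alpha\in(0,1]$ of the smallest distance makes the ratio bounded. This supports the suggestion of [11] to look for procedures between single and complete linkages, although Theorem 5 shows that they cannot be confined to the minimum spanning tree.

Our bounds concern the sum over all levels and are not claimed for each level separately. The constants in Theorems 2 to 4 are very large, and we have not tried to optimize them. The exact Euclidean ratio remains open. So does the question whether the ratio is bounded in $\ell_1$, where Theorem 4 does not apply.

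Finally, we do not claim that our hierarchies are connected admissible in the sense of [11], that is, that disjoint clusters have non-intersecting minimum spanning trees. In the plane, Eppstein's quadtree hierarchy [8] gives disjoint clusters disjoint convex hulls. It approximates the total perimeter, and hence the total diameter, within a constant factor. We do not know whether a constant ratio for the midrange form can be achieved by hierarchies that are both feasible and connected admissible.
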